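# Merging Diffusion Specialists without Distillation: A Pareto Optimal Generalist from $\widetilde\Theta(\sqrt d)$ Score Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-supervised multi-objective training of diffusion models fits one small specialist per task and then distills the specialists into a large generalist. We ask what it costs to skip distillation and compute the generalist's score on demand from the frozen specialists. The difficulty is that the optimal generalist weights the specialists by their likelihoods, while they supply only gradients. For $K$ tasks in dimension $d$ and specialists that are polynomially accurate in $L^2$, we show that $\widetilde{\mathcal O}(K\sqrt d/\varepsilon)$ calls per evaluation bring the weighted score matching loss within $\varepsilon$ of its infimum over all measurable functions. No smoothness of the scores or overlap between tasks is assumed. The dependence on $d$ is optimal up to logarithms, even for generalists with any fixed number of trained bits. The main tool is an inequality showing that two posterior covariances can differ only where the denoising process is about to reveal information about the task.

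## 1 Introduction

A conditional diffusion model often has to serve several target distributions at once. Cheng et al. (2026) treat this as multi-objective learning (MOL) and analyze a two-stage method. The first stage fits a small specialist to each task from paired data. The second trains a large generalist on samples drawn from the specialists. In their bounds the number of pairs depends only on the specialist classes. The generalist class still enters through its covering number and its approximation error.

The second stage, however, sees no new pairs. Whatever it learns about the data given the condition is already contained in the specialists. This suggests the following question:

> *How many calls to the frozen specialists does it take to evaluate a Pareto optimal generalist at one input?*

The optimal generalist averages the task scores, weighting each by the posterior probability of its task. To draw a fresh sample one can avoid these weights by choosing a specialist at random. To denoise a given input, which is what the score matching objective measures, one needs them. The usual way to recover a likelihood from a score integrates the trace of a $d\times d$ Jacobian. Estimating this trace with $m$ Gaussian probes leaves a variance of order $d/m$, which suggests a cost linear in $d$.

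Our starting point is that only *differences* of traces matter, and only until the task has been identified. With shared probes, the variance depends on the difference of two posterior covariances. We charge that difference to the information the denoising process reveals about the task, whose relevant total is logarithmic. Our contributions are as follows.

- In Section 3.1, we prove this covariance–information inequality. We use it to compute the log-likelihood ratio between two diffusion models, on typical inputs, from $\widetilde{\mathcal O}(\sqrt d)$ calls. To our knowledge, no bound sublinear in $d$ was known for general distributions.
- In Section 3.2, we obtain an $\varepsilon$-optimal generalist from $\widetilde{\mathcal O}(K\sqrt d/\varepsilon)$ calls. It uses no pseudo-samples and competes with every measurable score.
- In Section 3.3, we show that $\widetilde\Omega(\sqrt d)$ calls are necessary already for two tasks.

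## 2 Preliminaries and Problem Setup

**Notations.** Data are $x\in\mathbb R^d$ and conditions are $y$. The letter $G$ denotes a standard Gaussian vector, $\|\cdot\|_F$ the Frobenius norm, and $\Delta^K$ the probability simplex. The constants $c,C$, and those hidden by $\lesssim$ and $\mathcal O$, are absolute and may change between occurrences. A tilde hides logarithmic factors.

### 2.1 Conditional Diffusion Models

Let $\mathbb P_1,\dots,\mathbb P_K$, with $K\ge2$, be laws of $(x,y)$. The noisy data are $x_t=\alpha_tx+\sigma_tG$, where $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. If $s_k^*$ is the conditional score of task $k$, the loss of a score $f$ is
$$L_k(f)=\int_{T_0}^T\mathbb E_{\mathbb P_k}\|f(x_t,y,t)-s_k^*(x_t,y,t)\|^2\,dt .$$
This is $T-T_0$ times the loss of Cheng et al. (2026).

We work with the signal-to-noise ratio $\gamma=\alpha_t^2/\sigma_t^2$, which ranges over an interval $[\underline\gamma,\bar\gamma]$. The rescaled input $\alpha_tx_t/\sigma_t^2$ is distributed as $V_\gamma=\gamma X+W_\gamma$, where $X$ is the clean sample and $W$ is a Brownian motion. Scores and denoisers determine each other through $f=(\alpha_t\widehat D-x_t)/\sigma_t^2$. By Tweedie's formula,
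$$L_k(f)=\frac12\int_{\underline\gamma}^{\bar\gamma}\mathbb E_{\mathbb P_k}\|\widehat D-D_k\|^2\,d\gamma,\qquad D_k=\mathbb E_{\mathbb P_k}[X\mid V_\gamma,y].\tag{2.1}$$

Fix $y$ and suppress it. For a point $p=(\theta,\gamma)$, put
$$\Psi_k(p)=\log\mathbb E_k\exp\big(\theta^\top X-\gamma\|X\|^2/2\big).$$
Let $\mu_k^p$ be the corresponding tilted law, which is the posterior of $X$ given $V_\gamma=\theta$. Its mean is $D_k(p)$, and we write $\Sigma_k(p)$ for its covariance. The difference $\Psi_k-\Psi_l$ is the log-likelihood ratio of tasks $k$ and $l$.

### 2.2 Multi-Objective Learning

For $\lambda\in\Delta^K$, define the excess loss
$$\mathcal R_\lambda(f)=\sum_k\lambda_kL_k(f)-\inf_{g\text{ measurable}}\sum_k\lambda_kL_k(g).$$
If $\mathcal R_\lambda(f)\le\varepsilon$, no score improves all $K$ losses of $f$ by more than $\varepsilon$.

Draw a task $\kappa\sim\lambda$ and then $(x,y)\sim\mathbb P_\kappa$. Set $r_k^*(y)=\Pr(\kappa=k\mid y)$. The posterior of the task given $(V_\gamma,y)$ is $w_k\propto r_k^*e^{\Psi_k}$. Since conditional expectation minimizes squared error,
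$$\mathcal R_\lambda(f)=\frac12\int_{\underline\gamma}^{\bar\gamma}\mathbb E\|\widehat D-D_\lambda\|^2\,d\gamma,\qquad D_\lambda=\sum_kw_kD_k.\tag{2.2}$$

### 2.3 Merging Frozen Specialists

We are given specialists $\widehat h_1,\dots,\widehat h_K$ and an estimate $r(y)\in\Delta^K$ of $r^*(y)$. Learning $r$ requires only unpaired conditions. If the tasks share their condition marginal, then $r=\lambda$ is exact.

A *merged generalist* is a randomized algorithm that receives $(x_t,y,t)$, evaluates specialists at adaptively chosen arguments, and returns a vector. Its losses include the expectation over its randomness. Its cost is the worst-case number of specialist calls, and arithmetic is exact.

## 3 Main Results

Proofs are in Appendix A. We use two assumptions.

**Assumption 3.1 (Sub-Gaussian tail).** There is $M\ge1$ with $\mathbb E_{\mathbb P_k}\exp(\|x\|^2/M^2)\le2$ for all $k$.

**Assumption 3.2 (Accuracy).** $\sum_k\lambda_kL_k(\widehat h_k)+\mathbb E\|r(y)-r^*(y)\|_1\le\eta$.

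The tail assumption of Cheng et al. (2026), with its constants fixed, gives Assumption 3.1 with $M^2$ of order $d$. Assumption 3.2 constrains each specialist only on its own task. On other tasks' inputs it may be arbitrarily wrong.

### 3.1 Likelihood Ratios between Two Specialists

For laws $\mu_1,\mu_2$, let $\nu_k^\tau$ be the law of $\sqrt\tau X+G$ with $X\sim\mu_k$. The squared Hellinger distance
$$\mathsf H(\tau)^2=\int\big(\sqrt{d\nu_1^\tau}-\sqrt{d\nu_2^\tau}\big)^2$$
measures how well the two laws can be told apart after a further $\tau$ units of denoising.

**Lemma 3.1 (Informal version of Lemma A.1).** *For any two boundedly supported laws and any $\tau_0>0$, up to logarithmic factors,*
$$\|\Sigma_1-\Sigma_2\|_F^2\lesssim\Big(\frac1{\tau_0}+\|\Sigma_1\|_F+\|\Sigma_2\|_F\Big)\sum_{\tau=\tau_0,\tau_0/2,\dots}\frac{\mathsf H(\tau)^2}{\tau},$$
*where the sum has logarithmically many terms.*

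The dimension does not appear. The sum over scales accounts for rare, distant modes, which can dominate a covariance. Applied to posteriors, the lemma leads to our main technical result.

**Theorem 3.2.** *Let $P_1,P_2$ be laws on the ball of radius $R\ge1$ in $\mathbb R^d$. Let $\widehat D_1,\widehat D_2$ be denoisers with values in this ball and with losses $\eta_1,\eta_2$ in the sense of (2.1). Fix $\xi,\delta\in(0,1/2]$, put $\Pi=dR(1+\bar\gamma)/(\xi\delta)$, and assume $\underline\gamma\le\Pi^{-C}$.*

*There is a procedure that, given $\gamma_*\in[1/\Pi,\bar\gamma]$ and $V_{\gamma_*}$, makes $\mathcal O(\sqrt d\,\xi^{-2}\log^{21}\Pi)$ calls and returns $\widehat u$ satisfying*
$$\big|\widehat u-\operatorname{clip}\big((\Psi_1-\Psi_2)(V_{\gamma_*},\gamma_*)\big)\big|\le\xi$$
*with probability at least $1-\delta-\Pi^C(\eta_1+\eta_2)$, whether $X\sim P_1$ or $X\sim P_2$. Here $\operatorname{clip}$ is the projection onto $[-\log(1/\delta),\log(1/\delta)]$.*

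The procedure integrates the derivative of $\Psi_1-\Psi_2$ along a polygonal path from pure noise to the input. It has three parts.

1. The path uses a single Gaussian vector. Its points have nearly the laws of the diffusion, but it bends slowly.
2. Each $\Psi_k$ is convex on each segment, so endpoint slopes reveal any sharp transition inside. Bisection leaves $\widetilde{\mathcal O}(\sqrt d)$ intervals on which quadrature is nearly exact.
3. The trace in the derivative is estimated with shared probes. Each model's variance may be of order one on every interval. By Lemma 3.1, the variance of the difference is polylogarithmic *summed over all intervals*.

The procedure stops once one model becomes very unlikely, before that model's answers cease to be reliable.

### 3.2 A Pareto Optimal Generalist without Distillation

**Theorem 3.3.** *Let $\varepsilon,T_0\in(0,1/2]$ and $\Pi_0=dKM/(\varepsilon T_0)$. Suppose Assumptions 3.1 and 3.2 hold with $\eta\le\Pi_0^{-C}$, and let $T\ge C\log\Pi_0$. Then an explicit merged generalist $f_\lambda$ satisfies $\mathcal R_\lambda(f_\lambda)\le\varepsilon$ and makes at most*
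$$\frac{K\sqrt d}{\varepsilon}\,\log^{C}\Pi_0$$
*calls per evaluation.*

By Markov's inequality, freezing the random seed gives an ordinary score function with excess at most $2\varepsilon$, with probability at least $1/2$.

**Remark 1.** Under the realizability and growth assumptions of Cheng et al. (2026), their Lemma 3.1 supplies the required specialist accuracy from polynomially many pairs, nearly linear in the specialist complexity. The polynomial is larger than in their bounds. In exchange, no generalist class is trained and there is no approximation error.

Linear weights suffice to reach the whole Pareto front.

**Corollary 3.4.** *Suppose the hypotheses of Theorem 3.3 hold for every positive $\lambda$, each with its own $r$. For every score $g$ with finite losses, some merged generalist $f$ of the same cost has $L_k(f)\le L_k(g)+2\varepsilon$ for all $k$.*

In particular, the optimum of the Chebyshev scalarization is attainable to within $\mathcal O(\varepsilon)$ at this cost. The corollary asserts existence and does not select the weights from data.

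### 3.3 A Matching Lower Bound

One might hope to save calls by adding a trained routing network. The next theorem allows a parameter that depends on the tasks in an arbitrary way.

**Theorem 3.5.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for all large $d$, all $T_0\le0.1$, $T\ge0.2$ and $\eta\in[e^{-\sqrt d},1]$, and every integer $\mathsf b\ge1$. Consider a merged generalist that reads a $\mathsf b$-bit parameter and makes at most $c\sqrt{d/\log(d/\eta)}$ calls.*

*Then there are two tasks on $\mathbb R^{d+1}\times[0,1]$, with the same condition marginal and $M^2=\mathcal O(d)$, and specialists with $L_k(\widehat h_k)\le\eta$, such that $\mathcal R_{(1/2,1/2)}\ge\varepsilon_0$ for every value of the parameter.*

The hard tasks depend on $\mathsf b$. For two tasks, a small constant $\varepsilon$, and a sufficiently small inverse-polynomial $\eta$, Theorems 3.3 and 3.5 show that merging costs $\widetilde\Theta(\sqrt d)$ calls.

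## 4 Related Works

Wegel et al. (2025) and Cheng et al. (2026) bound the sample complexity of training a generalist on the outputs of specialists. The posterior-weighted formula for a mixture score is standard. Garipov et al. (2023) and McAllister et al. (2025) use it with a trained classifier or router. Skreta et al. (2025) avoid training by tracking densities along the sampling trajectory with Itô's formula. Pai et al. (2026) compute mixture weights from the density identity of Kong et al. (2023). Diffusion classifiers compare denoising errors and share noise between classes to reduce variance (Li et al., 2023; Clark and Jaini, 2023), an idea we also use. Chewi et al. (2025) reduce density estimation to score estimation with polynomially many calls. We know of no general guarantee in this line of work with fewer than order $d$ calls.

Query complexity is better understood for sampling. Benton et al. (2024) prove an $\widetilde{\mathcal O}(d)$ upper bound, and Xun and Price (2026) prove an $\widetilde\Omega(\sqrt d)$ lower bound. Two recent preprints address this gap (arXiv:2612.27482 and arXiv:2612.31494), and the first states matching bounds of order $\widetilde\Theta(\sqrt d)$ for accurate scores. A sampler does not by itself evaluate a likelihood ratio at a prescribed input, and our upper bound does not use these results. Our lower bound adapts the random codebook of hidden size due to Xun and Price. Its treatment of trained parameters is in the spirit of presampling (Unruh, 2007).

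We also draw on path sampling (Gelman and Meng, 1998) and on the trace estimator of Hutchinson (1989), which Song et al. (2021) use for diffusion likelihoods. That convexity of a log-partition function yields adaptive schedules of square-root length is an idea of Štefankovič et al. (2009). The new ingredient is Lemma 3.1, which prevents the noise from accumulating along such a schedule.

## 5 Conclusion and Discussion

Accurate frozen specialists determine a nearly Pareto optimal generalist, and evaluating it costs $\widetilde\Theta(\sqrt d)$ calls. This quantifies the inference cost that a distilled generalist avoids in the worst case.

Several questions remain. Our bounds match only in $d$, and we have not determined the optimal dependence on $K$ and $\varepsilon$. The upper bound needs $\eta$ polynomially smaller than $\varepsilon$, and its logarithmic factors are too large for practice. The lower bound concerns black-box access to inexact specialists. It does not cover exact scores or algorithms that inspect network weights.

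## A Proofs

### A.1 Preliminaries

In Sections A.1 and A.2, all data laws are supported in the ball of radius $R$. We write $u=\Psi_1-\Psi_2$ and let $\mathcal F_\gamma$ be the filtration of $V$. We use three standard facts.

**(P1)** The function $\Psi_k$ is jointly convex, and
$$\nabla_\theta\Psi_k=D_k,\qquad\nabla_\theta D_k=\Sigma_k,\qquad\partial_\gamma\Psi_k=-\tfrac12\big(\|D_k\|^2+\operatorname{tr}\Sigma_k\big).$$
Moreover $\|D_k\|\le R$, $\|\Sigma_k\|_F\le R^2$ and $|\partial_\gamma\Psi_k|\le R^2$. The second derivative of $D_k$ in a unit direction of $\theta$ has norm $\mathcal O(R^3)$.

**(P2)** Under $P_k$, given $\mathcal F_\gamma$, the increment $(V_{\gamma+\tau}-V_\gamma)/\sqrt\tau$ is distributed as $\sqrt\tau X+G$ with $X\sim\mu_k^{(V_\gamma,\gamma)}$. On $\mathcal F_\gamma$ we have $dP_2/dP_1=e^{-u(V_\gamma,\gamma)}$, so this process is a $P_1$-martingale. For $\gamma<\gamma_*$, the law of $V_\gamma$ given $V_{\gamma_*}=\gamma_*z$ is $\mathcal N(\gamma z,\gamma(1-\gamma/\gamma_*)I)$.

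**(P3)** For any prior, $\mathrm{mmse}(\gamma)=\mathbb E\operatorname{tr}\Sigma(V_\gamma,\gamma)$ is at most $d/\gamma$. Its derivative is $-\mathbb E\|\Sigma\|_F^2$ (Eldan, 2020), and $I(X;V_\gamma)=\frac12\int_0^\gamma\mathrm{mmse}$ (Guo et al., 2005).

**Lemma A.1.** *Let $\mu_1,\mu_2$ have covariances $\Sigma_1,\Sigma_2$. Let $\tau_i=2^{-i}\tau_0$, and let $n\ge1$ satisfy $\tau_n\le1/(4R^2)$. Put*
$$\nu=\tau_0^{-1}+\|\Sigma_1\|_F+\|\Sigma_2\|_F,\qquad\mathcal J=\sum_{i=0}^n\mathsf H(\tau_i)^2/\tau_i .$$
*Then $\|\Sigma_1-\Sigma_2\|_F^2\lesssim n^3\nu\mathcal J$.*

*Proof.* Write $Y_i=\sqrt{\tau_i}X+G$. By Cauchy–Schwarz, any function $g$ satisfies
$$|\mathbb E_1g(Y_i)-\mathbb E_2g(Y_i)|^2\le2\,\mathsf H(\tau_i)^2\big(\mathbb E_1g(Y_i)^2+\mathbb E_2g(Y_i)^2\big).\tag{A.1}$$

**Step 1. Reduction to a quadratic form.** Translate both laws so that $\mu_1$ is centered. Then $\|X\|\le2R$. Let $\Delta$ be the mean of $\mu_2$. Applying (A.1) at $i=n$ to linear functions gives $\|\Delta\|^2\le8\mathcal J$.

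If $\|\Delta\|^2\ge\nu$, then $\|\Sigma_1-\Sigma_2\|_F^2\le\nu^2\le8\nu\mathcal J$ and we are done. So assume $\|\Delta\|^2<\nu$, which gives $\|\Delta\|^4\le8\nu\mathcal J$.

Fix $A\succeq0$ with $\|A\|_F\le1$, and let $Q=X^\top AX$. Then $0\le Q\le1/\tau_n$ and $\mathbb E_kQ\le2\nu$. Also
$$|\operatorname{tr}A(\Sigma_1-\Sigma_2)|\le|\mathbb E_1Q-\mathbb E_2Q|+\|\Delta\|^2.$$
We may take $A$ proportional to the positive or the negative part of $\Sigma_1-\Sigma_2$. It therefore suffices to prove $|\mathbb E_1Q-\mathbb E_2Q|^2\lesssim n^3\nu\mathcal J$.

**Step 2. An unbiased statistic.** Let $\phi(Y)=Y^\top AY-\operatorname{tr}A$, so that
$$\phi(Y_i)=\tau_iQ+2\sqrt{\tau_i}\,X^\top AG+(G^\top AG-\operatorname{tr}A).$$
Given $X$, this has mean $\tau_iQ$. The middle term is Gaussian with variance at most $4\tau_iQ$, so the first two terms sum to at least $-g_0^2$ for a standard normal $g_0$. The last term is sub-exponential with absolute constants. Hence, for $b=Cn$,
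$$\mathbb E[\min(\phi(Y_i),b)^2\mid X]\lesssim b^2\ \text{ always},\qquad\mathbb E[(\phi(Y_i)-b)_+^2\mid X]\le2^{-n}\ \text{ if }\tau_iQ\le1.\tag{A.2}$$

**Step 3. Decomposition over scales.** Let $Y'=(Y+G')/\sqrt2$ with a fresh Gaussian $G'$. This turns an observation at scale $\tau_i$ into one at scale $\tau_{i+1}$, and $\mathbb E_{G'}\phi(Y')=\phi(Y)/2$. Consequently the following two expressions agree:
$$\chi(Y):=2\,\mathbb E_{G'}\min(\phi(Y'),b)-\min(\phi(Y),b)=(\phi(Y)-b)_+-2\,\mathbb E_{G'}(\phi(Y')-b)_+ .$$
The first expression telescopes, giving
$$Q=\mathbb E\Big[\frac{\min(\phi(Y_0),b)}{\tau_0}+\sum_{i<n}\frac{\chi(Y_i)}{\tau_i}+\frac{(\phi(Y_n)-b)_+}{\tau_n}\ \Big|\ X\Big].\tag{A.3}$$

To bound $\chi$, apply (A.2) to the first expression when $\tau_iQ>1$ and to the second otherwise. Since $2^{-n}\le\tau_i/\tau_0\le\tau_i\nu$, Markov's inequality gives
$$\mathbb E_k\chi(Y_i)^2\lesssim b^2\Pr\nolimits_k(\tau_iQ>1)+2^{-n}\lesssim b^2\tau_i\nu .$$
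The two other numerators in (A.3) obey the same bound at their own scales. By (A.1), a term of (A.3) at scale $\tau_i$ has expectations under $\mu_1$ and $\mu_2$ that differ by $\mathcal O\big(b\sqrt{\nu/\tau_i}\,\mathsf H(\tau_i)\big)$. Summing the $n+2$ terms and applying Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *For $\xi_0\in(0,1/2)$ there are $q=\mathcal O(\log^2(1/\xi_0))$ nodes $\rho_i\in[0,1]$ and weights $c_i\ge0$ with sum one that have the following property. If $\psi(\rho)=\log\int e^{\rho\Theta}d\mu$, with $\mu$ a finite positive measure and $\Theta$ bounded, and if $\psi'(1)-\psi'(0)\le1/4$, then*
$$\Big|\psi(1)-\psi(0)-\sum_ic_i\psi'(\rho_i)\Big|\le\xi_0 .$$

*Proof.* Let $\bar\Theta=\Theta-\psi'(1/2)$, and take expectations under the law tilted at $\rho=1/2$. Then $\mathbb E\bar\Theta=0$, and convexity gives $\log\mathbb Ee^{\pm\bar\Theta/2}\le1/8$. For complex $|z|\le1/2$,
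$$|\mathbb Ee^{z\bar\Theta}-1|\le\mathbb E\big[e^{|\bar\Theta|/2}-1-|\bar\Theta|/2\big]\le\mathbb E\big[e^{\bar\Theta/2}+e^{-\bar\Theta/2}-2\big]<\tfrac12 .$$
So $g(z)=\log\mathbb Ee^{z\bar\Theta}$ is analytic and bounded by one on this disc. For real $z$ we have $g'(z)=\psi'(1/2+z)-\psi'(1/2)$, so it remains to integrate $g'$ over $[-1/2,1/2]$.

Use the $n$-point Gauss–Legendre rule on each interval $\pm[\frac12-2^{-j},\frac12-2^{-j-1}]$ for $1\le j\le n$. If such an interval has half-length $l$, its center is at distance $3l$ from the boundary of the disc. The $i$-th Taylor coefficient of $g$ there is thus at most $(3l)^{-i}$. The rule has positive weights and is exact to degree $2n-1$, so its error is at most $4\sum_{i>2n}i3^{-i}$.

On the two remaining end intervals use the midpoint rule. Since $\psi'$ varies by at most $1/4$, this adds an error of at most $2^{-n}$. Take $n=C\log(1/\xi_0)$. ∎

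**Lemma A.3.** *Let $\mathcal D$ be a finite set of positive scales, let $B\ge1$ and $\delta\le1/2$, and let $\mathsf H_p$ be the function $\mathsf H$ for the posteriors $\mu_1^p,\mu_2^p$. Define*
$$\mathcal I(p)=\mathbf 1\{|u(p)|\le B+2\}\sum_{\tau\in\mathcal D}\mathsf H_p(\tau)^2/\tau .$$
*Under $P_1$, with probability at least $1-\delta/4$ over $V_{\gamma_*}$,*
$$\mathbb E\Big[\int_0^{\gamma_*}\mathcal I(V_\gamma,\gamma)\,d\gamma\,\Big|\,V_{\gamma_*}\Big]\lesssim B|\mathcal D|\log\frac1\delta,$$
$$\mathbb E\Big[\int_0^{\gamma_*}\|\Sigma_1(V_\gamma,\gamma)\|_F\,d\gamma\,\Big|\,V_{\gamma_*}\Big]\lesssim\sqrt d\,\log(2+R^2\gamma_*)\log\frac1\delta .$$

*Proof.* We use Khasminskii's moment argument. Suppose $F\ge0$ is adapted and $\mathbb E[\int_\gamma^{\gamma_*}F\mid\mathcal F_\gamma]\le A$ for all $\gamma$. Expanding the $j$-th power over ordered times gives $\mathbb E(\int_0^{\gamma_*}F)^j\le j!A^j$. Hence $\mathbb E\exp(\int F/(2A))\le2$. By the Jensen and Markov inequalities, $\mathbb E[\int F\mid V_{\gamma_*}]\le2A\log(16/\delta)$ with probability at least $1-\delta/8$. It remains to find $A$ for each integrand.

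For the first, let $\beta=e^{B+5}$ and $\Phi(a)=\log\frac{a+\beta}{a+1/\beta}$ for $a>0$. This function is convex and takes values in $[0,2B+10]$. If $|\log a|\le B+2$, then $\Phi''\ge1/(5a^2)$ on $[a/2,2a]$. For such $a$ and all $\ell>0$, convexity therefore gives
$$\Phi(a\ell)-\Phi(a)-\Phi'(a)a(\ell-1)\ge\tfrac1{20}\min\{(\ell-1)^2,|\ell-1|\}\ge\tfrac1{20}(\sqrt\ell-1)^2 .$$
Put $a_s=e^{-u(V_s,s)}$. By (P2), $a_{s+\tau}/a_s$ is the likelihood ratio of the next increment, so
$$\mathbf 1\{|u|\le B+2\}\,\mathsf H_{(V_s,s)}(\tau)^2\le20\,\mathbb E[\Phi(a_{s+\tau})-\Phi(a_s)\mid\mathcal F_s].$$
After conditioning on $\mathcal F_\gamma$, the integral over $s\in[\gamma,\gamma_*]$ telescopes to at most $20\tau(2B+10)$. Thus $A\lesssim B|\mathcal D|$.

For the second, condition on $\mathcal F_\gamma$ and apply (P3) with the current posterior as prior. By Cauchy–Schwarz, the interval $[\gamma+s,\gamma+2s]$ contributes at most $\sqrt{s\cdot\mathrm{mmse}(s)}\le\sqrt d$. The interval $[\gamma,\gamma+R^{-2}]$ contributes at most one. Summing over dyadic $s$ gives $A\lesssim\sqrt d\log(2+R^2\gamma_*)$. ∎

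### A.2 Proof in Sec. 3.1

We prove Theorem 3.2. Put $\Lambda=\log\Pi$ and $\iota=d^{-1/2}$. Choose the following parameters in the order listed, with each constant large in terms of the earlier ones:
$$S=C_1\Lambda,\quad J=\lceil2S/\iota\rceil,\quad N=\lceil C_2\Lambda\rceil,\quad\xi_0=\frac{\xi}{100J2^N},$$
$$B=C_3\Lambda,\quad m=\lceil C_4\Lambda^9/\xi^2\rceil,\quad\omega=\Pi^{-C_5}.$$
Lemma A.2 at accuracy $\xi_0$ provides $q=\mathcal O(\Lambda^2)$ nodes.

**The path.** Let $z=V_{\gamma_*}/\gamma_*$ and define
$$\gamma(s)=(1/\gamma_*+e^{-s})^{-1},\qquad v(s)=\gamma(s)e^{-s/2}.$$
Draw $U\sim\mathrm{Unif}[0,1]$ and $Z\sim\mathcal N(0,I)$. For $0\le j\le J$, let $\gamma_j$ and $v_j$ be the values at $s_j=-S+(j+U)\iota$. Join the points $(\gamma_jz+v_jZ,\gamma_j)$ by segments, and parametrize the path by its second coordinate.

Let $\psi_k$ be the restriction of $\Psi_k$ to the path, and write $u=\psi_1-\psi_2$ there. On a segment with direction $\dot\theta=d\theta/d\gamma$, the function $\psi_k$ is convex and
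$$\psi_k'=\dot\theta^\top D_k-\tfrac12\|D_k\|^2-\tfrac12\operatorname{tr}\Sigma_k.\tag{A.4}$$
At a vertex, derivatives are taken within the segment under consideration.

**Probing a point.** At $(\theta,\gamma)$, draw independent $G_1,\dots,G_m$, shared by the two tasks, and compute
$$g_{k,i}=\frac{\widehat D_k(\theta+\omega G_i,\gamma)-\widehat D_k(\theta,\gamma)}\omega,\qquad\widehat t_k=\frac1m\sum_iG_i^\top g_{k,i},\qquad\widehat F_k^2=\frac1m\sum_i\|g_{k,i}\|^2 .$$
Let $\widehat\psi_k'$ be (A.4) with $\widehat D_k$ and $\widehat t_k$ in place of $D_k$ and $\operatorname{tr}\Sigma_k$. The *ideal* versions of these quantities use $D_k$ and $\Sigma_kG_i$ in place of $\widehat D_k$ and $g_{k,i}$.

**One run.** Start with $\widehat u=0$ and process the segments from left to right. An interval $I=[a,b]$ of length $\tau$ is processed as follows.

1. Probe $a$, $b$ and the nodes $a+\rho_i\tau$. Accept $I$ if, for both $k$, we have $\tau(\widehat\psi_k'(b)-\widehat\psi_k'(a))\le1/8$ and $\tau\widehat F_k\le1$ at all these points.
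2. If $I$ is rejected, process its left half and then its right half.
3. If $I$ is accepted, let $\check u=\widehat u+\tau(\widehat\psi_1'(a)-\widehat\psi_2'(a))$. If $|\check u|>B$, stop and return $\operatorname{sign}(\check u)\log(1/\delta)$. Otherwise probe the nodes afresh and add $\tau\sum_ic_i(\widehat\psi_1'-\widehat\psi_2')(a+\rho_i\tau)$ to $\widehat u$.

At the end of the path, return $\operatorname{clip}(\widehat u)$. Abort and return $0$ if an interval of bisection depth $N$ is rejected, or once $C_6\sqrt d\,\Lambda^9$ intervals have been processed.

The procedure returns the median of an odd number $\Theta(\Lambda)$ of independent runs. This gives the stated number of calls. It is symmetric in the two tasks, so we assume $X\sim P_1$. Write $u_*=u(V_{\gamma_*},\gamma_*)$.

**Step 1. Comparing the path with the diffusion.** Direct differentiation gives
$$\gamma'=v^2=\gamma(1-\gamma/\gamma_*),\qquad|v'|\le v/2,\qquad|v''|\le v,\qquad|\gamma''|\le\gamma'\le\gamma.\tag{A.5}$$
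Consider the point $p_{j,\rho}$ at relative position $\rho\in[0,1]$ on segment $j$. It equals $(\gamma z+\bar vZ,\gamma)$, where $\gamma$ and $\bar v$ are linear interpolants. Let $\Delta\gamma_j$ and $\Delta v_j$ be the increments over the segment. Then
$$0\le\gamma(1-\gamma/\gamma_*)-\bar v^2=\rho(1-\rho)\big[(\Delta\gamma_j)^2/\gamma_*+(\Delta v_j)^2\big]\le\bar v^2/(2d),$$
where the last step uses (A.5) and $v^2\le\gamma_*/4$. By (P2), given $z$ and $U$, the density of this point is at most $(1+1/(2d))^{d/2}\le2$ times that of $V_\gamma$ given $z$.

Now average over $U$. The function $\log\gamma'$ is 1-Lipschitz, so $\Delta\gamma_j/\iota$ is at most $e$ times the derivative of $(1-\rho)\gamma(s)+\rho\gamma(s+\iota)$ at $s_j$. A change of variables gives, for every $F\ge0$ and every fixed $\rho$,
$$\mathbb E\Big[\sum_j\Delta\gamma_j\,F(p_{j,\rho})\,\Big|\,z\Big]\le6\,\mathbb E\Big[\int_0^{\gamma_*}F(V_\gamma,\gamma)\,d\gamma\,\Big|\,z\Big].\tag{A.6}$$
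All $\gamma_j$, $v_j$ and $\Delta\gamma_j$ are at least $\Pi^{-\mathcal O(1)}$. In particular, every call has its noise level in $[\underline\gamma,\gamma_*]$.

**Step 2. A good event.** A *site* is a dyadic subinterval of a segment, of depth at most $N$, together with one of its $q+2$ points. There are $\Pi^{\mathcal O(1)}$ sites. Draw both sets of probes for every site in advance. Every site is *reliable for task 1*, and a site is *reliable for task 2* if $u\le B+2$ at its point. Let $\mathcal G$ be the event that the following hold.

- **(G1)** $\|z\|\le\Pi^{\mathcal O(1)}$, and $Z$ and all probes have squared norm $\mathcal O(d+\Lambda)$.
- **(G2)** At every site $u\ge-B+2$. If $u\ge B-2$ at some site, then $u_*\ge\log(1/\delta)$.
- **(G3)** At sites reliable for $k$, $\gamma\,\mathbb E_{\mu_k^p}\|X-z\|^2\lesssim d+\Lambda$.
- **(G4)** At sites reliable for $k$, $\tau\widehat\psi_k'$ and $\tau\widehat F_k$ are within $\xi_0$ of their ideal versions.
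- **(G5)** Each ideal $\widehat F_k$ is within a factor two of $\|\Sigma_k\|_F$, and each ideal $\widehat t_k$ is within $\|\Sigma_k\|_F/100$ of $\operatorname{tr}\Sigma_k$.

We claim that $\Pr(\mathcal G^c)\le\delta/80+\Pi^{\mathcal O(1)}(\eta_1+\eta_2)$. Each part uses a union bound over sites.

Parts (G1) and (G5) follow from Gaussian tails and Bernstein's inequality. For (G2), both $e^{-u(V_\gamma,\gamma)}$ and $e^{u(V_\gamma,\gamma)-u_*}$ have mean one by (P2). Apply Markov's inequality and the density bound of Step 1.

For (G3), Jensen's inequality gives
$$\mathbb E_k\exp\big(\tfrac\gamma4\mathbb E_k[\|X-V_\gamma/\gamma\|^2\mid V_\gamma]\big)\le2^{d/2}.$$
On $\{u\le B+3\}$ we have $dP_1\le e^{B+3}dP_2$, so Markov's inequality applies to both tasks. It remains to note that $\gamma\|\theta/\gamma-z\|^2\le\|Z\|^2$ on the path.

For (G4), let $\mathcal B_k$ be the set of points with $\gamma\ge\underline\gamma$ and $\|\widehat D_k-D_k\|>\omega^2$. For $k=2$, intersect it with $\{u\le B+3\}$. By (A.6), the same change of measure and Markov's inequality, a given site lies in $\mathcal B_k$ with probability at most $\Pi^{\mathcal O(1)}\omega^{-4}\eta_k$.

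Shifting the site by $\omega G_i$ changes its law by at most $\omega\sqrt d/\min_jv_j$ in total variation. On (G1), the shift changes $u$ by at most one. If neither the site nor its shift lies in $\mathcal B_k$, then at a reliable site (P1) gives
$$\|g_{k,i}-\Sigma_kG_i\|\lesssim\omega(1+R^3\|G_i\|^2).$$
All factors multiplying these errors are $\Pi^{\mathcal O(1)}$, with exponents independent of $C_5$. Taking $C_5$ large proves the claim.

**Step 3. Sums over sites.** Let $\mathcal D$ consist of the powers of two between $\Pi^{-C}$ and $2(1+\bar\gamma)$. Choose $C$ so that the smallest is below $1/(4R^2)$ and below half of every interval length. Then $|\mathcal D|\lesssim\Lambda$.

Call the input *good* if the conclusions of Lemma A.3 hold and $\Pr(\mathcal G^c\mid z)\le1/20$. The input is good with probability at least $1-\delta/2-\Pi^{\mathcal O(1)}(\eta_1+\eta_2)$. Fix a good input.

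At depth $l$ there are $2^l(q+2)$ relative positions, and an interval has length $\tau=2^{-l}\Delta\gamma_j$. Summing (A.6) over positions and depths therefore costs a factor $(N+1)(q+2)\lesssim\Lambda^3$. By Markov's inequality, with conditional probability at least $9/10$,
$$\sum_{\text{sites}}\tau\,\mathcal I(p)\lesssim\Lambda^6,\qquad\sum_{\text{sites}}\tau\|\Sigma_1(p)\|_F\lesssim\sqrt d\,\Lambda^5.\tag{A.7}$$

**Step 4. The probing noise.** Call an interval *tame* if $|u|\le B+2$ and $\tau\max_k\|\Sigma_k\|_F\le3$ at all its points. At such a point, Lemma A.1 with $\tau_0\in\mathcal D\cap[\tau,2\tau)$ gives
$$\tau^2\|\Sigma_1-\Sigma_2\|_F^2\lesssim\Lambda^3\,\tau\,\mathcal I(p).\tag{A.8}$$

If the stopping rule is ignored, the sequence of accepted intervals is determined by $z$, $U$, $Z$ and the first set of probes. Condition on these. The ideal errors of the fresh probes are then independent and centered. Because the tasks share probes, the error on one interval has variance
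$$\frac{\tau^2}{2m}\sum_ic_i^2\,\|(\Sigma_1-\Sigma_2)(a+\rho_i\tau)\|_F^2 .$$
By (A.7) and (A.8), these variances sum to $\mathcal O(\Lambda^9/m)$ over tame intervals. By Kolmogorov's maximal inequality, all partial sums over accepted tame intervals are at most $\xi/4$ in absolute value, except with probability $1/20$.

Thus $\mathcal G$, (A.7) and this noise bound hold together with conditional probability at least $4/5$. Steps 5 and 6 work on that event.

**Step 5. Correctness.** By (P1), (G1) and the choice of $S$, we have $|u|\le\xi/10$ at the start of the path and $|u-u_*|\le\xi/10$ at its end. We show by induction that, whenever an interval $[a,b]$ is about to be processed,
$$|\widehat u-u(a)|\le\xi/2,\qquad u(a)\le B+1,\qquad u\le B+2\text{ on the path up to }a.\tag{A.9}$$
Rejection preserves (A.9), so suppose the interval is accepted.

At its points that are reliable for $k$, (G4) and (G5) give $\tau\|\Sigma_k\|_F\le3$ and $\tau|\widehat\psi_k'-\psi_k'|\le1/32$. Hence
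$$\tau(\psi_k'(b)-\psi_k'(a))\le1/4\tag{A.10}$$
holds for $k=1$. It also holds for $k=2$ if $u(b)\le B+2$. Moreover $|\check u-u(a)-\tau u'(a)|\le5/16$. Convexity of $\psi_2$ and (A.10) for $k=1$ give
$$u(\gamma)\le u(a)+(\gamma-a)u'(a)+1/4\qquad\text{for all }\gamma\in[a,b].\tag{A.11}$$
This bound does not rely on the second specialist. There are three cases.

- If $\check u<-B$, then (A.11) gives $u(b)<-B+1$, contradicting (G2).
- If $\check u>B$, then either $u(b)>B+2$, or (A.10) holds for $k=2$ and $u(b)\ge u(a)+\tau u'(a)-1/4>B-1$. In both cases (G2) gives $u_*\ge\log(1/\delta)$, so the returned value is correct.
- If $|\check u|\le B$, then (A.11) gives $u(b)\le B+1$ and $u\le B+2$ on $[a,b]$. All points of the interval are reliable for both tasks, the interval is tame, and Lemma A.2 applies to both $\psi_k$.

In the third case, the accumulated error at $b$ is at most $\xi/10+4\xi_0J2^N+\xi/4\le\xi/2$. This proves (A.9). A run that does not abort is therefore correct to within $\xi$.

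**Step 6. The number of intervals.** Let $\gamma^\dagger=\inf\{\gamma:u(\gamma)>B+2\}$ along the path, with $\inf\emptyset=\infty$. By (A.9), (G4) and (G5), every rejected interval is of one of three types:

1. $a\le\gamma^\dagger<b$;
2. $b\le\gamma^\dagger$, and $\tau\max_k\|\Sigma_k\|_F\ge1/4$ at one of its points;
3. $b\le\gamma^\dagger$, and $\tau(\psi_k'(b)-\psi_k'(a))\ge1/16$ for some $k$.

At depth $N$, (P1) and (G1) give $\tau R^2\le1/100$ and $\tau|\psi_k'|\le1/100$. Since $u(a)\le B+1$, none of the three types occurs at that depth.

There is at most one interval of type 1 at each depth.

For type 2, apply Lemma A.1 with the largest scale in $\mathcal D$. Substituting $\|\Sigma_2\|_F\le\|\Sigma_1\|_F+\|\Sigma_1-\Sigma_2\|_F$ and solving the resulting quadratic inequality gives, wherever $|u|\le B+2$,
$$\max_k\|\Sigma_k\|_F\lesssim\|\Sigma_1\|_F+\Lambda^3\mathcal I+1/(1+\bar\gamma).$$
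By (A.7), there are $\mathcal O(\sqrt d\,\Lambda^5+\Lambda^9)$ such intervals.

For type 3, fix $k$ and put $A=Z^\top(D_k-z)$ and $E=\frac12\mathbb E_{\mu_k^p}\|X-z\|^2$. By (G1) and (G3), at reliable sites,
$$|A|\lesssim(d+\Lambda)/\sqrt\gamma,\qquad E\lesssim(d+\Lambda)/\gamma .$$
On segment $j$, equation (A.4) reads $\Delta\gamma_j\,\psi_k'=\Delta v_j\,A-\Delta\gamma_j\,E+\text{const}$. The increase of $\Delta\gamma_j\,\psi_k'$ across that segment is therefore
$$e_j=\Delta v_j(A_{j+1}-A_j)-\Delta\gamma_j(E_{j+1}-E_j).$$
By (A.5), the first and second differences of $v_j$ are $\mathcal O(\iota\sqrt{\gamma_j})$ and $\mathcal O(\iota^2\sqrt{\gamma_j})$. Those of $\gamma_j$ are $\mathcal O(\iota\gamma_j)$ and $\mathcal O(\iota^2\gamma_j)$. Summation by parts over the segments that end by $\gamma^\dagger$ gives
$$\sum_je_j\lesssim(d+\Lambda)(\iota+J\iota^2)\lesssim\sqrt d\,\Lambda^2 .$$
On the segment containing $\gamma^\dagger$, define $e_j$ as the increase up to the last site not beyond $\gamma^\dagger$. The same bounds make it $\mathcal O((d+\Lambda)\iota)$.

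Since $\psi_k'$ is monotone on segment $j$, that segment contains at most $16\cdot2^{-l}e_j$ intervals of type 3 at depth $l$. There are thus $\mathcal O(\sqrt d\,\Lambda^2)$ in total.

The number of processed intervals is at most $J$ plus twice the number rejected. This is $\mathcal O(\sqrt d\,\Lambda^9)$, so the run does not abort.

Each run on a good input is therefore correct with probability at least $4/5$. By Hoeffding's inequality, the median is correct except with probability $\delta/4$. ∎

### A.3 Proof in Sec. 3.2

*Proof of Theorem 3.3.*

**Step 1. Truncation.** Let $R=C_0M\Pi_0$, and project the specialists' denoisers onto the ball of radius $R$. For the analysis, replace $X$ by $X\mathbf 1\{\|X\|\le R\}$. By Assumption 3.1,
$$\vartheta:=\max_k\mathbb E_k\|X\|^2\mathbf 1\{\|X\|>R\}\lesssim M^2e^{-R^2/(2M^2)} .$$
Couple the two problems through the same noise. The truncated mean squared error of a projected denoiser exceeds the original error of the unprojected one by at most $\vartheta$. The original error of a ball-valued denoiser exceeds its truncated error by at most $4\vartheta$.

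Applying these bounds also to the optimal denoisers shows that the reduction adds $\mathcal O(\bar\gamma\vartheta)$ to $\eta$ and to the final excess. For large $C_0$, this is below the inverse polynomials in $R\Pi_0$ required next. We may therefore assume $\|X\|\le R$.

**Step 2. The generalist.** Put
$$\xi^2=\frac{c\,\varepsilon}{\log(2K)},\qquad\sqrt\zeta=\frac{c\,\varepsilon}{KR^2(1+\bar\gamma)},\qquad\delta=\frac{\zeta^2}{K^4},$$
and let $\Pi=\Pi_0^{\mathcal O(1)}$ be as in Theorem 3.2. If the input has $\gamma_*<1/\Pi$, return the denoiser value $0$. This contributes at most $R^2/\Pi\le c\varepsilon$ to (2.2).

Otherwise let $\mathcal A=\{k:r_k(y)\ge\zeta\}$. Write $\widehat u_{kl}$ for the output of Theorem 3.2 on the conditional laws of tasks $k$ and $l$, and set $\widehat u_{kk}=0$. Run a balanced knockout tournament on $\mathcal A$, deciding each match by the sign of $\widehat u_{kl}$. Let $o$ be the winner. Return
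$$\widehat D=\sum_{k\in\mathcal A}\widehat w_k\widehat D_k,\qquad\widehat w_k\propto r_ke^{\widehat u_{ko}} .$$
This uses at most $2K$ comparisons, which gives the stated cost.

**Step 3. Accuracy of the weights.** Fix $\gamma_*$, and draw the randomness for all pairs in advance. Consider three events:

1. $\|r-r^*\|_1\le\xi\zeta/2$;
2. the tasks with $r_k^*\le2\zeta$ have total posterior weight at most $\sqrt\zeta$;
3. $\widehat u_{kl}$ is correct for every pair with $r_k^*,r_l^*\ge\zeta/2$ and $w_k+w_l\ge\zeta':=\zeta/(8K^2)$.

By Markov's inequality, the first two fail with probabilities at most $2\eta/(\xi\zeta)$ and $2K\sqrt\zeta$.

For the third, use $\mathbf 1\{w_k+w_l\ge\zeta'\}\le(w_k+w_l)/\zeta'$. Given $y$, weighting the mixture by $w_k$ turns it into $r_k^*(y)$ times the law of task $k$, so Theorem 3.2 applies. If $\eta_k(y)$ is the conditional loss of specialist $k$, then
$$\mathbb E\big[\mathbf 1\{r_k^*\ge\zeta/2\}\,\eta_k(y)\big]\le2\lambda_kL_k(\widehat h_k)/\zeta\le2\eta/\zeta .$$
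Hence the third event fails with probability at most $K^2(\delta+4\Pi^C\eta/\zeta)/\zeta'$. For $\eta\le\Pi_0^{-C}$, the total failure probability is $\mathcal O(K\sqrt\zeta)$.

Assume all three events. For $k\in\mathcal A$ we have $r_k^*\ge\zeta/2$ and $|\log(r_k/r_k^*)|\le\xi$. The tasks outside $\mathcal A$ have total weight at most $\sqrt\zeta$, so some task in $\mathcal A$ has weight at least $1/(2K)$. It follows that every $l\in\mathcal A$ with $\Psi_l\ge\max_{k\in\mathcal A}\Psi_k-\log(2K)$ has $w_l\ge\zeta'$.

Follow the branch of the tournament that starts at the maximizer of $\Psi_k$ in $\mathcal A$. By induction, each match on it is covered by event 3 and loses at most $\xi$ in $\Psi$, since $\xi\lceil\log_2K\rceil\le\log(2K)$. Hence $\Psi_o\ge\max_{\mathcal A}\Psi_k-\log(2K)$, and all comparisons with $o$ are correct. Thus, for $k\in\mathcal A$,
$$r_ke^{\widehat u_{ko}}=\chi_k\,r_k^*\max(e^{\Psi_k-\Psi_o},\delta)\qquad\text{with }|\log\chi_k|\le2\xi .$$
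Set $\chi_k=1$ outside $\mathcal A$, and let $\widetilde w_k\propto\chi_kw_k$. Since $r_o^*\ge\zeta/2$,
$$|\log(\widetilde w_k/w_k)|\le4\xi,\qquad\|\widehat w-\widetilde w\|_1\lesssim\delta/\zeta+\sqrt\zeta\lesssim\sqrt\zeta .$$

**Step 4. The excess loss.** Decompose
$$\widehat D-D_\lambda=\sum_k(\widehat w_k-\widetilde w_k)\widehat D_k+\sum_k\widetilde w_k(\widehat D_k-D_k)+\sum_k(\widetilde w_k-w_k)(D_k-D_\lambda).$$
On the failure event the error is at most $2R$. Cauchy–Schwarz therefore gives
$$\mathbb E\|\widehat D-D_\lambda\|^2\lesssim KR^2\sqrt\zeta+\mathbb E\sum_kw_k\|\widehat D_k-D_k\|^2+\xi^2\,\mathbb E\sum_kw_k\|D_k-D_\lambda\|^2 .$$
The last expectation is the mmse given $y$ minus the mmse given $(y,\kappa)$. By (P3), its integral is at most $2I(\kappa;V_{\bar\gamma}\mid y)\le2\log K$. By (2.2),
$$\mathcal R_\lambda(f_\lambda)\lesssim c\varepsilon+\bar\gamma KR^2\sqrt\zeta+\eta+\xi^2\log K .$$
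For small $c$ this gives $\mathcal R_\lambda(f_\lambda)\le\varepsilon$. ∎

*Proof of Corollary 3.4.* Write $L(f)$ for the vector of losses. It is finite for $f_\lambda$ when $\lambda$ is positive. Drawing $\lambda$ at random realizes any convex combination of these vectors at the same cost.

Suppose no such combination is coordinatewise at most $L(g)+2\varepsilon\mathbf 1$. A separating hyperplane then gives $\lambda\in\Delta^K$ with $\lambda^\top L(f_{\lambda'})\ge\lambda^\top L(g)+2\varepsilon$ for all positive $\lambda'$. For $\lambda'=(1-\beta)\lambda+\beta\mathbf 1/K$, however, Theorem 3.3 gives
$$(1-\beta)\lambda^\top L(f_{\lambda'})\le\lambda'^\top L(f_{\lambda'})\le\lambda'^\top L(g)+\varepsilon .$$
Letting $\beta\to0$ yields a contradiction. ∎

### A.4 Proof in Sec. 3.3

*Proof of Theorem 3.5.* Notation in this proof is local. Write $x=(z,\zeta)\in\mathbb R^d\times\mathbb R$, let $\varphi=\mathcal N(0,I_d)$, and let $m$ bound the number of calls.

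**Step 1. The tasks.** The condition $y$ is uniform on $[0,1]$, which we divide into $J$ equal cells. Each cell independently receives an instance $\Theta$ with three parts:

- a fair bit;
- a size $Q=2^j$, with $j$ uniform on $\{1,\dots,\lfloor d/5\rfloor\}$;
- independent codewords $c_1,\dots,c_Q\sim\varphi$.

Task 2 is $\varphi\otimes\mathcal N(-1,1)$ in every cell. If the bit is $0$, task 1 is $\varphi\otimes\mathcal N(1,1)$, and we call its score the *null answer*. If the bit is $1$, the law of $z$ in task 1 is instead
$$\frac12\varphi+\frac1{2Q}\sum_i\mathcal N\big(e^{-0.1}c_i,(1-e^{-0.2})I\big).$$

At time $t$, put $a=e^{-t-0.1}$, $b^2=1-a^2$ and $\pi=\mathcal N(az,b^2I)$. Define $\ell(c)=\frac{d\pi}{d\varphi}(c)$ and $\bar\ell=Q^{-1}\sum_i\ell(c_i)$. By Bayes' rule, the noisy version of the law above has density $(1+\bar\ell)/2$ with respect to $\varphi$. For $c=az+bG\sim\pi$,
$$\nabla_z\log\ell=\frac abG,\qquad\log\ell=\mu(z,t)+ab\,z^\top G-\frac{a^2}2(\|G\|^2-d),$$
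where $\mu(z,t)$ is deterministic.

Let $\beta=\eta/(48d)$ and $\Delta=C\sqrt{d\log(1/\beta)}$. For large $d$ we have $\beta\ge e^{-d/2}$ and $e^{-\Delta}\le\beta$. If $\|z\|^2\le4d$, Bernstein's inequality gives $\pi(|\log\ell-\mu|>\Delta)\le\beta^2$.

Say that $(z,t)$ is *in the window* if $|\log Q-\mu(z,t)|\le2\Delta$. For $\|z\|^2\le4d$ outside the window,
$$\text{either}\quad\pi(\ell\le\beta Q)\ge1-\beta^2\quad\text{or}\quad\pi(\ell\ge Q/\beta)\ge1-\beta^2.\tag{A.12}$$

**Step 2. The specialists.** Specialist 2 is exact, and so is specialist 1 in cells with bit $0$. In cells with bit $1$, specialist 1 returns the true score if $\|z\|^2\le4d$ and either $(z,t)$ is in the window or some $\ell(c_i)>\beta Q$. Otherwise it returns the null answer.

Its loss in such a cell is the integral of $\|\nabla\bar\ell\|^2/(2(1+\bar\ell))$ against $\varphi(dz)\,dt$ over the remaining points. We bound the mean of this integral over the codewords.

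At remaining points with $\|z\|^2\le4d$, the gradient $\nabla\bar\ell$ equals the average of the independent vectors $\nabla\ell(c_i)\mathbf 1\{\ell(c_i)\le\beta Q\}$. The second moment of that average is at most
$$\beta\,\mathbb E_\pi\|\nabla\log\ell\|^2+\big\|\mathbb E_\pi[\nabla\log\ell\;\mathbf 1\{\ell\le\beta Q\}]\big\|^2\le\frac{a^2}{b^2}(\beta d+\beta^2).$$
Here we used (A.12) and $\|\mathbb E[G\mathbf 1_A]\|^2\le\min(\Pr A,\Pr A^c)$.

For $\|z\|^2>4d$, Cauchy–Schwarz bounds $\|\nabla\bar\ell\|^2/\bar\ell$ by $Q^{-1}\sum_i\ell(c_i)\|\nabla\log\ell(c_i)\|^2$, whose mean is $da^2/b^2$. This region has $\varphi$-measure at most $e^{-d/2}\le\beta$.

Since $\int_0^\infty a^2/b^2\,dt\le1$, we conclude that $\mathbb EL_1(\widehat h_1)\le3\beta d=\eta/16$.

**Step 3. One call is rarely informative.** Fix a query with $\|z\|^2\le4d$. Over the choice of $Q$, it lies in the window with probability $\mathcal O(\Delta/d)$. Outside the window, a union bound and (A.12) give
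$$\Pr(\exists i:\ell(c_i)>\beta Q)\le\mathbb E_\pi\big[(Q/\ell)\mathbf 1\{\ell>\beta Q\}\big]\le2\beta .$$
Queries with $\|z\|^2>4d$ always receive the null answer. For small $c$, any $m$ fixed queries in a cell therefore all receive the null answer with probability at least $15/16$.

**Step 4. A good generalist must guess the bit.** The last coordinate of the optimal score is
$$-\zeta+\alpha_t\tanh\big(\alpha_t\zeta+\tfrac12\log\varrho\big),$$
where $\varrho=1$ for bit $0$ and $\varrho=(1+\bar\ell)/2$ for bit $1$. Draw a test input independently of the instances, with $y$ uniform, $z\sim\varphi$, $\zeta\sim\mathrm{Unif}[-1,1]$ and $t\sim\mathrm{Unif}[0.1,0.2]$.

Then $a^2\ge1/2$, and a Gaussian integral gives
$$\mathbb E\sqrt{\bar\ell}\le\max_Q\sqrt Q\cdot\mathbb E\sqrt{\ell(c_1)}\le2^{d/10}\sup_{a^2\ge1/2}\Big(\frac{(1-a^2)^{1/4}}{(1-a^2/4)^{1/2}}\Big)^d\le2^{d/10}\,0.9^d .$$
For large $d$, it follows that $\bar\ell\le1/2$ with probability at least $15/16$. In that case the optimal value for bit $1$ is lower than that for bit $0$ by at least an absolute constant $2c_0$.

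Guess bit $1$ when the generalist's last coordinate is more than $c_0$ below the optimal value for bit $0$. A wrong guess with $\bar\ell\le1/2$ forces an error of at least $c_0$. The test density is at most a constant times the noisy density of task 2. Hence, for fixed instances,
$$\mathcal R_{(1/2,1/2)}\gtrsim\mathsf p:=\Pr(\text{wrong guess and }\bar\ell\le1/2\mid\text{instances}).\tag{A.13}$$

**Step 5. The parameter does not help.** Let the parameter $\mathsf w$ be the value that minimizes the excess for the given instances. Take $s=128\mathsf b$ and $J=16(m+1)s$.

Let $i$ be the cell of the test input. Let $\mathcal C$ consist of $i$ and $s-1$ other uniformly chosen cells. The algorithm does not see $\mathcal C$, so it queries $\mathcal C\setminus\{i\}$ with probability at most $ms/J\le1/16$. At this cost in probability, we may give specialist 1 null answers in those cells. The guess then depends on the instances only through $(\mathsf w,\Theta_{\mathcal C^c},\Theta_i)$.

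For each $\mathcal C$, independence of the cells gives
$$\sum_{i\in\mathcal C}I(\Theta_i;\mathsf w,\Theta_{\mathcal C^c})\le I(\Theta_{\mathcal C};\mathsf w\mid\Theta_{\mathcal C^c})\le\mathsf b\log2 .$$
Given $\mathcal C$, the cell $i$ is uniform in it. By Pinsker's inequality, making $\Theta_i$ independent of $(\mathsf w,\Theta_{\mathcal C^c})$ changes probabilities by at most $\sqrt{\mathsf b/(2s)}=1/16$.

After this change, the run that receives null answers in cell $i$ is independent of $\Theta_i$. Its guess is wrong with probability $1/2$. By Step 3, the actual run differs from it with probability at most $1/16$. Including the event $\bar\ell>1/2$, we obtain $\mathbb E\mathsf p\ge1/2-4/16=1/4$. Thus $\mathsf p\ge1/8$ with probability at least $1/7$.

By Step 2, $L_1(\widehat h_1)>\eta$ has probability at most $1/16$. Averaged over the instances, task 1 is $\varphi\otimes\mathcal N(1,1)$. Markov's inequality applied to $\mathbb E_{\mathbb P_1}[e^{\|x\|^2/M^2}-1]$ therefore shows that Assumption 3.1 with $M^2=Cd$ fails with probability at most $1/16$.

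Since $1/8<1/7$, some choice of instances satisfies both requirements and has $\mathsf p\ge1/8$. By (A.13), its excess is at least an absolute constant $\varepsilon_0$ for the best parameter, and hence for every parameter. ∎
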